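# A Short Proof of the Noise Bound for Disclosure Control on Thematic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map of a kernel weighted average can reveal the individual values from which it was made. Hut, Goseling, van Lieshout, de Wolf and de Jonge protect such a map by adding a Gaussian random field to the numerator of the average. For positive values at distinct locations and a positive definite kernel, they determine how much noise makes the map safe, in the sense of their $(p\%,\alpha)$ rule, against an attacker who solves for the values from the map at those locations. We prove their theorem, under the same assumptions, in a few lines. The denominators of the average cancel from the attacker's equations, and one matrix product then gives the distribution of the error. The same lines show that the bound is necessary against this attacker.

## 1 Introduction

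Statistical institutes have well established rules for deciding whether a table may be published, among them the $p\%$ rule [3]. Smoothed maps need rules of their own, and proposals for binary and for continuous variables were made in [6] and [8], respectively. A recent risk measure that does not depend on a division into regions can be found in [7].

Smoothing alone need not protect the data. Zhou, Dominici and Louis [9] treat it as multiplication of the data by a matrix, and note that undoing it requires this matrix to be known and invertible. Hall, Rinaldo and Wasserman [2] obtain differential privacy for a function by adding a Gaussian process. For Gaussian kernel density estimates, they take the covariance of the noise proportional to the smoothing kernel.

The subject of this note is the main theorem of Hut et al. [5, Theorem 2], which calibrates noise of this kind for a kernel weighted average. Their proof, the only one known to us, works with the inverse of the row-normalised kernel matrix. It rescales the noise, expands each error variance as a double sum, and removes the normalisation from that sum by means of two entrywise matrix identities. We cancel the normalisation *before* solving the attacker's equations, which makes all of these steps unnecessary. The model, the sensitivity rule and the bound are due to [5]; our contribution is the shorter derivation.

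Sects. 2 and 3 set out the notation and the attack. The theorem is stated in Sect. 4 and proved in Sect. 5. Sect. 6 works out a population of two elements, and Sect. 7 compares the two proofs and records a consequence.

## 2 Preliminaries and Notation

We use the setting of [5]. A bounded open region $\mathcal D\subset\mathbb R^2$ contains distinct locations $\boldsymbol r_1,\dots,\boldsymbol r_N$, which carry confidential values $\boldsymbol g=(g_i)_{i=1}^N\in[0,\infty)^N$. Fix a bandwidth $h>0$ and a kernel $k\colon\mathbb R^2\to[0,\infty)$ with integral 1 and $k(-\boldsymbol r)=k(\boldsymbol r)$. The kernel weighted average is

$$
m_h(\boldsymbol r)=\frac{1}{w(\boldsymbol r)}\sum_{j=1}^N g_j\,k\Big(\frac{\boldsymbol r-\boldsymbol r_j}{h}\Big),
\qquad
w(\boldsymbol r)=\sum_{j=1}^N k\Big(\frac{\boldsymbol r-\boldsymbol r_j}{h}\Big),
\tag{1}
$$

with $m_h(\boldsymbol r)=0$ where $w(\boldsymbol r)=0$.

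Throughout, $k$ is a *proper covariance function*: for every bandwidth, its kernel matrix at any finite set of distinct points is positive definite. In particular,

$$
\boldsymbol K_h=\Big(k\Big(\frac{\boldsymbol r_i-\boldsymbol r_j}{h}\Big)\Big)_{i,j=1}^N
$$

and its inverse are symmetric and positive definite, and $w(\boldsymbol r_i)\ge k(\boldsymbol 0)>0$.

The standard normal distribution function is denoted by $\Phi$. We need one fact about normal vectors: if $\boldsymbol X\sim\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$, then $\boldsymbol A\boldsymbol X\sim\mathcal N(\boldsymbol 0,\boldsymbol A\boldsymbol\Sigma\boldsymbol A^{\mathsf T})$.

## 3 Motivation and Attacker Scenario

The attacker of [5] knows $k$, $h$ and the locations. He reads the published value $y_i$ at each $\boldsymbol r_i$ and looks for the data $\hat{\boldsymbol g}$ that would produce these readings under (1). That is, he solves

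$$
\frac{(\boldsymbol K_h\hat{\boldsymbol g})_i}{w(\boldsymbol r_i)}=y_i,\qquad i=1,\dots,N.
\tag{2}
$$

The coefficient matrix, called $\boldsymbol C_h$ in [5], is $\boldsymbol K_h$ with its rows divided by positive numbers. So (2) has exactly one solution, the estimate $\hat{\boldsymbol g}=\boldsymbol C_h^{-1}\boldsymbol y$ considered there. If $m_h$ itself is published, that solution is $\boldsymbol g$ and every value is disclosed.

## 4 Protection Method and Main Result

The remedy proposed in [5] is to publish

$$
\tilde m_h(\boldsymbol r)=\frac{1}{w(\boldsymbol r)}\Bigg(\sum_{j=1}^N g_j\,k\Big(\frac{\boldsymbol r-\boldsymbol r_j}{h}\Big)+\epsilon(\boldsymbol r)\Bigg),
\tag{3}
$$

again with value 0 where $w(\boldsymbol r)=0$. Here $\epsilon$ is a centred Gaussian random field with

$$
\operatorname{Cov}\big(\epsilon(\boldsymbol r),\epsilon(\boldsymbol s)\big)=\sigma^2k\Big(\frac{\boldsymbol r-\boldsymbol s}{h}\Big),\qquad \sigma>0 .
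$$

For positive values, the sensitivity rule reads as follows.

**Definition 1 ([5]).** *Let $0<p\le100$ and $0\le\alpha<1$. A plot is* safe according to the $(p\%,\alpha)$ rule *if the attacker's estimates satisfy*

$$
P\Big\{|\hat g_i-g_i|<\frac{p\,g_i}{100}\Big\}\le\alpha\qquad\text{for all } i=1,\dots,N.
\tag{4}
$$

**Theorem 1.** *Let $k$ be a proper covariance function, let the locations be distinct and let all $g_i$ be positive. Against the attacker of Sect. 3, the plot of (3) is safe according to the $(p\%,\alpha)$ rule if and only if*

$$
\sigma\ge\frac{p}{100\,\Phi^{-1}\big((1+\alpha)/2\big)}\;\max_{i=1,\dots,N}\frac{g_i}{\sqrt{(\boldsymbol K_h^{-1})_{ii}}}.
\tag{5}
$$

For $\alpha=0$ the right-hand side is read as $+\infty$. The "if" part is Theorem 2 of [5]. The "only if" part is not in their statement, although it also follows from their proof.

## 5 Proof of Theorem 1

Put $\boldsymbol\epsilon=(\epsilon(\boldsymbol r_i))_{i=1}^N\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol K_h)$. With $y_i=\tilde m_h(\boldsymbol r_i)$, both sides of (2) have denominator $w(\boldsymbol r_i)$, so (2) says that $\boldsymbol K_h\hat{\boldsymbol g}=\boldsymbol K_h\boldsymbol g+\boldsymbol\epsilon$. Hence

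$$
\hat{\boldsymbol g}-\boldsymbol g=\boldsymbol K_h^{-1}\boldsymbol\epsilon
\sim\mathcal N\big(\boldsymbol 0,\;\boldsymbol K_h^{-1}(\sigma^2\boldsymbol K_h)\boldsymbol K_h^{-1}\big)
=\mathcal N\big(\boldsymbol 0,\;\sigma^2\boldsymbol K_h^{-1}\big).
\tag{6}
$$

The probability in (4) therefore equals

$$
2\,\Phi\Bigg(\frac{p\,g_i}{100\,\sigma\sqrt{(\boldsymbol K_h^{-1})_{ii}}}\Bigg)-1 .
$$

This is at most $\alpha$ exactly when the argument of $\Phi$ is at most $\Phi^{-1}((1+\alpha)/2)$. Requiring this for every $i$ is (5). $\square$

## 6 Case Study: Two Locations

Take $N=2$ and $\alpha>0$. Write $z=\Phi^{-1}((1+\alpha)/2)$ and $\rho=k((\boldsymbol r_1-\boldsymbol r_2)/h)/k(\boldsymbol 0)\in[0,1)$. Both diagonal entries of $\boldsymbol K_h^{-1}$ equal $1/(k(\boldsymbol 0)(1-\rho^2))$, so (5) becomes

$$
\sigma\ge\frac{p\,\max(g_1,g_2)}{100\,z}\sqrt{k(\boldsymbol 0)(1-\rho^2)} .
$$

At the smallest safe $\sigma$, the published value at either location has standard deviation

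$$
\frac{\sigma\sqrt{k(\boldsymbol 0)}}{k(\boldsymbol 0)(1+\rho)}
=\frac{p\,\max(g_1,g_2)}{100\,z}\sqrt{\frac{1-\rho}{1+\rho}} .
$$

For the Gaussian kernel, $\rho\to1$ as $h\to\infty$, and this disturbance tends to zero. The system (2) is then nearly singular, so very little noise is enough to spoil its solution.

The example also shows that the guarantee depends on the attacker scenario. If $g_1=g_2$, then $m_h(\boldsymbol r_1)=g_1$. In the same limit, someone who simply quotes $\tilde m_h(\boldsymbol r_1)$ is within $p\%$ of $g_1$ with probability tending to 1.

## 7 Discussion

Both proofs pass through the fact that $\hat g_i$ is normal with mean $g_i$ and variance $\sigma^2(\boldsymbol K_h^{-1})_{ii}$, and they end with the same quantile calculation, which is Lemma 1 in [5]. They differ in how the variance is found. In [5] the error is written as $\boldsymbol C_h^{-1}\tilde{\boldsymbol\epsilon}$ with $\tilde\epsilon_i=\epsilon(\boldsymbol r_i)/w(\boldsymbol r_i)$. Each factor then contains the normalisation, and most of the proof goes into removing it. In (6) it is absent from the start. What remains is the textbook calculation of the covariance of a least squares estimator from the normal equations, with $\boldsymbol K_h$ as the Gram matrix. We have not been able to consult the thesis [4], to which [5] refers for further results, so our comparison is with the published proof.

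Hut et al. ask what happens if the attacker reads the plot at other locations. Formula (6) answers this for linear attacks that are exact on the unprotected plot. The argument is the classical Gauss–Markov one, see [1], and plays no part in the proof of Theorem 1.

**Corollary 1.** *Assume the hypotheses of Theorem 1 and the bound (5). Fix $i$, points $\boldsymbol s_1,\dots,\boldsymbol s_M\in\mathcal D$ and real numbers $a_1,\dots,a_M$ such that $\sum_l a_l\,m_h(\boldsymbol s_l)=g_i$ holds for every data vector in $[0,\infty)^N$. Then $T=\sum_l a_l\,\tilde m_h(\boldsymbol s_l)$ satisfies $P\{|T-g_i|<p\,g_i/100\}\le\alpha$.*

*Proof.* Discard the points with $w(\boldsymbol s_l)=0$, which contribute nothing, and set $b_l=a_l/w(\boldsymbol s_l)$. The error $X=T-g_i=\sum_l b_l\,\epsilon(\boldsymbol s_l)$ is centred normal. Applying the assumption to the $j$-th unit vector gives $\sum_l b_l\,k((\boldsymbol s_l-\boldsymbol r_j)/h)=\delta_{ij}$, that is, $\operatorname{Cov}(X,\epsilon(\boldsymbol r_j))=\sigma^2\delta_{ij}$. For $Y=\hat g_i-g_i$, formula (6) now yields

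$$
\operatorname{Cov}(X,Y)=\sigma^2(\boldsymbol K_h^{-1})_{ii}=\operatorname{Var}Y .
$$

Thus $\operatorname{Var}X-\operatorname{Var}Y=\operatorname{Var}(X-Y)\ge0$. So $X$ is no more likely than $Y$ to fall in a given interval centred at 0, and Theorem 1 applies. $\square$

The exactness assumption cannot be dropped, as the last example of Sect. 6 shows. Attackers who accept a bias, or who have prior knowledge of the values, require a separate analysis.
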